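# Provably Learning Every Constant-Depth Attention Network with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Kim recently showed that every single layer of multi-head softmax attention can be recovered from value queries, given exact real arithmetic. For deeper networks, known recovery methods need the weights to be in general position. We remove this requirement at every fixed depth. The target is an unmasked softmax Transformer with any width, any number of heads, arbitrary rational weights, and linear or polynomial feed-forward maps. The learner sees one scalar at the last token, to finite precision. For fixed depth and feed-forward degree, a nonadaptive randomized algorithm runs in time polynomial in the bit length of the target and returns a formula that equals the target on all sequences of all lengths. No rank, separation or conditioning assumption is made. The formula is canonical: two networks compute the same function if and only if their formulas coincide. The algorithm simulates contexts in which averaging over tokens is replaced by differentiating at one token. On these contexts the whole network is a rational function, and its derivative with respect to the context displays the attention scores of all layers as separate exponentials. We also prove that, for learners using bounded tokens, the exponent of the running time must grow with the depth.

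## 1 Introduction

Can an attention network be learned by querying it? Bhattamishra et al. (2026) answered this question for one softmax head. Kim and Kim (2026) answered it for one multi-head layer, with no assumption on the weights: they define a canonical representation of every layer and recover it. Later extraction methods reach deep networks, but only when the components are in general position (Lin et al. 2026). We ask whether the assumption-free guarantee survives beyond one layer.

There are two obstacles. First, the one-layer algorithm uses the fact that the response is a rational function of the number of copies of a token. In a second layer this rational function enters an exponential, so interpolation no longer applies. Second, heads can hide. The key of a head may be a difference of earlier heads that vanishes on all constant sequences. Its output may be used only inside later scores, and the effects of many heads may cancel to high order.

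We address both obstacles by changing what a context is. Unmasked attention accesses a sequence only through averages over its tokens. We replace the average by a combination of derivatives at a single token, and call this a *jet context*. The exponentials then cancel from every softmax, and the network becomes a rational function at any depth. Ordinary queries determine this function exactly. Its derivatives with respect to the context form a power series
$$
G(z)=\sum_s\rho_s(z)\,e^{\sigma_s(z)},
$$
where $\rho_s$ and $\sigma_s$ are rational, and $\sigma_s$ runs over the attention scores of all layers. We prove that every score on which the function depends has $\rho_s\ne0$. The algorithm separates the exponents and then expresses each in terms of the heads beneath it.

**Contributions.**

1. **Worst-case learning at every fixed depth.** Every network is recovered exactly, in polynomial time on a Turing machine, from scalar answers with polynomially many correct bits (Theorem 5.1). To our knowledge, no such guarantee was known even for two attention-only layers.

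2. **A canonical representation at every depth.** The only identities between networks are those generated by polynomial algebra and three elementary rules of softmax averaging (Theorem 3.1). This holds for all real weights.

3. **Necessity of the dependence on depth.** With bounded tokens, exact recovery of $L$ layers of $H$ heads needs more than $(H-1)^L$ bits of precision (Theorem 5.2).

The results concern unmasked attention without normalization layers. The exponent of our running time grows rapidly with the depth, and we do not propose the algorithm as a practical attack. Proofs omitted from the main text are in Appendices A–D.

## 2 Related Work

**Learning Neural Networks with Queries.** Chen, Klivans and Meka (2021) approximately learn arbitrary one-hidden-layer ReLU networks. Daniely and Granot (2023) extract three-layer networks under general-position conditions. Fefferman (1994) and Vlačić and Bölcskei (2021) identify deep sigmoidal networks from their complex singularities, without an efficient algorithm.

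**Learning Attention with Queries.** Kim and Kim (2026) introduced the one-layer canonical representation and the rational-interpolation strategy that we build on. With inexact answers, their guarantee depends on the conditioning of the target. Lin et al. (2026) extract deep causal pre-normalized Transformers from full outputs. They refine an earlier framework with polynomial-time steps, and they assume general position and dimension inequalities. Chen et al. (2026) extract randomly initialized decoders numerically from token queries. These architectures differ from ours, and neither work covers arbitrary weights.

**Identifiability of Attention.** Tran et al. (2026) study functional equivalence for one layer. Henry, Marchetti and Kohn (2025) treat generic deep attention without softmax. Konda (2026) identifies generic deep unmasked single-head networks by expanding around constant sequences, as we also do, and classifies several degenerate cases. Theorem 3.1 covers all degenerate softmax networks, with many heads and residual connections, when sequences of every length are available.

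**Techniques.** Viewing attention as a function of a measure is standard (Sander et al. 2022). For attention-only models, our representation refines the path expansion of Elhage et al. (2021). We also use the Wronskian method for zero estimates (Voorhoeve and van der Poorten 1975) and the eigenring of a differential operator (Singer 1996).

| Result | Access and target | Assumptions on weights | Guarantee |
|---|---|---|---|
| Bhattamishra et al. | Scalar output; one head | Nonzero value vector | $O(d^2)$ exact queries |
| Kim and Kim | Scalar output; one layer | None | $O(Hd^2)$ exact queries; real arithmetic |
| Konda | Full output; deep, one head per layer | Generic, or specified degenerate cases | Identifiability |
| Lin et al. | Full output; deep causal decoder | General position | Parameter recovery |
| This paper | Inexact scalar output; fixed depth, many heads | None (rational weights) | Exact recovery; polynomial bit complexity |

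*Table 1: Closest results. The architectures and access models differ.*

## 3 Definitions

### 3.1 Notation

We write $[z^j]\varphi$ for the coefficient of $z^j$ in a power series $\varphi$. The degree of a rational function is the larger of the degrees of its numerator and denominator. The depth $L$ and the feed-forward degree $\kappa$ are constants, and the exponents of all polynomial bounds may depend on them.

For densely written polynomials and rational functions over $\mathbb Q$ in a fixed number of variables, the following operations take polynomial time: linear algebra, interpolation, Padé approximation, Hermite reduction, lifting simple roots to truncated power series, and factorization (Kaltofen 1985; von zur Gathen and Gerhard 2013).

### 3.2 Multi-Layer Attention Model

A model $M$ has token dimension $d$, width $D$, and $L$ layers of $H$ heads. On a sequence $X=(x_1,\dots,x_N)$ in $\mathbb R^d$, it starts from $y_i^0=\Phi_0(x_i)\in\mathbb R^D$, where $\Phi_0$ is affine. Layer $\ell$ computes
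$$
o_i^{\ell h}=\frac{\sum_{j=1}^N\exp\big((y_j^{\ell-1})^\top W_{\ell h}\,y_i^{\ell-1}\big)\,y_j^{\ell-1}}{\sum_{j=1}^N\exp\big((y_j^{\ell-1})^\top W_{\ell h}\,y_i^{\ell-1}\big)},
\qquad
y_i^\ell=\Phi_\ell\big(y_i^{\ell-1},o_i^{\ell1},\dots,o_i^{\ell H}\big),
$$
where $\Phi_\ell$ is a polynomial map of degree at most $\kappa$. The output is $F_M(X)=w^\top y_N^L$.

The maps $\Phi_\ell$ contain the value projections, residual connections, biases and feed-forward blocks. The case $\kappa=1$ is the *attention-only* model. The case $\kappa=2$ includes bilinear gated feed-forward blocks. The attention model of Kim and Kim has $L=\kappa=1$.

### 3.3 Canonical Representation

Softmax averaging obeys three rules:

- Factors that are the same at every token can be taken out of the average.
- The average of $1$ is $1$.
- Terms of the score that do not depend on the attended token can be dropped.

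We construct a polynomial ring that builds in these rules.

**Generators.** The variables of the ring are called generators, and each is *local* or *global*. Level $0$ consists of local generators $\chi_1,\dots,\chi_d$. Suppose the generators of level below $\ell$ are defined, and let $\mathcal A_{\ell-1}$ be the real polynomial ring in them.

A *token monomial* is a nonconstant monomial in local generators. A *score* is a finite formal sum
$$
s=\sum_k k\otimes q_k,
$$
where $k$ ranges over token monomials and $q_k\in\mathcal A_{\ell-1}$. The score is global if no $q_k$ has a local variable, and local otherwise. For every score $s$ and token monomial $u$, we introduce a generator $[s|u]$, which is local or global as $s$ is. Those not already present have level $\ell$. Let $\mathcal A=\bigcup_\ell\mathcal A_\ell$.

**Interpretation.** Given $X$, each generator is a function of a query token $x$. The generator $\chi_a$ is the $a$-th coordinate, and
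$$
[s|u](x)=\frac{\sum_i e^{s(x_i,x)}u(x_i)}{\sum_i e^{s(x_i,x)}},
\qquad s(x',x)=\sum_k k(x')\,q_k(x).
\tag{1}
$$
Global generators do not depend on $x$. For $f\in\mathcal A$, put $F_f(X)=f(x_N)$.

**Running a model formally.** Each $f\in\mathcal A$ is uniquely $c_0+\sum_u c_uu$, where $u$ ranges over token monomials and the coefficients are polynomials in global generators. Define
$$
A_sf=c_0+\sum_uc_u[s|u],\qquad f\otimes f'=\sum_u u\otimes c_uf'.
$$
Then $A_sf$ is interpreted as the softmax average of $f$ under the score $s$. The score $f\otimes f'$ differs from $f(x')f'(x)$ by a function of $x$ alone. Now set $y^0=\Phi_0(\chi)$ and
$$
s_{\ell h}=\sum_{a,c}(W_{\ell h})_{ac}\,y_a^{\ell-1}\otimes y_c^{\ell-1},
\qquad
y^\ell=\Phi_\ell\big(y^{\ell-1},A_{s_{\ell1}}y^{\ell-1},\dots,A_{s_{\ell H}}y^{\ell-1}\big),
$$
where $a,c$ index coordinates. The *canonical representation* is $\operatorname{Can}(M)=w^\top y^L\in\mathcal A_L$. By construction, $F_{\operatorname{Can}(M)}=F_M$. For the model of Kim and Kim, this merges heads with equal score matrices and deletes zero sums, so it is their representation.

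A generator *occurs* in $f$ if it is a variable of $f$ or, recursively, a variable of $s$ or $u$ for some $[s|u]$ that occurs. A score $s$ occurs if some $[s|u]$ does. The *hereditary degree* of $f$ is the largest degree of $f$ and of all $u,k,q_k$ in the generators that occur.

Since $A_s$ does not increase degrees, $y^\ell$ has degree at most $\kappa^\ell$. Hence $\operatorname{Can}(M)$ has hereditary degree at most $\Delta_0=2\kappa^L$. At most $HL$ scores occur in it.

**Theorem 3.1 (Canonical identifiability).** *If $f\in\mathcal A$ is nonzero, then $F_f(X)\neq0$ for some $X$. Consequently, two models with real weights and the same token dimension, of any depths and widths, compute the same function if and only if their canonical representations are equal.*

The proof is in Appendix B. Length three suffices for the one-layer model of Kim and Kim, but no fixed length suffices at all depths. Indeed, with $s_i=\chi_1\otimes i\chi_1$, the element
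$$
\sum_{\pi\in S_{2N}}\operatorname{sgn}(\pi)\,A_{s_{\pi(1)}}\cdots A_{s_{\pi(2N)}}\chi_1
$$
is nonzero. It vanishes on sequences of length at most $N$, because this alternating sum vanishes for any $2N$ matrices of size at most $N$ (Amitsur and Levitzki 1950).

### 3.4 Problem Statement

**Value-query oracle.** The target $M$ has rational weights, and its dense description has at most $n$ bits. A query consists of a rational sequence $X$ and a precision $P$, written in unary. The answer is any number within $2^{-P}$ of $F_M(X)$, and it may be chosen adversarially.

**Recovery objective.** Given $d,n,L,\kappa$, the learner must output $\operatorname{Can}(M)$. It is not told $D$ or $H$.

**Computational assumptions.** We count bit operations, including the cost of writing queries and reading answers.

## 4 Recovery Algorithm

We append to the tokens a coordinate that $M$ ignores, and let $d$ count it. Thus $\chi_d$ does not occur in $f=\operatorname{Can}(M)$. Put $\Delta=(3L+1)\Delta_0$, and let $\Sigma$ consist of the zero score and the scores that occur in $f$.

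Starting from $\mathcal G_0=\{\chi_1,\dots,\chi_d\}$, let $\Sigma_\ell$ be the set of scores in $\Sigma$ whose variables lie in $\mathcal G_{\ell-1}$, and let
$$
\mathcal G_\ell=\mathcal G_0\cup\big\{[s|u]:\ s\in\Sigma_\ell,\ u\text{ a token monomial in }\mathcal G_{\ell-1},\ \deg u\le\Delta\big\}.
\tag{2}
$$
By induction on the level, $\mathcal G=\mathcal G_L$ contains every generator occurring in $f$. Its size is polynomial, since $|\mathcal G_\ell|\le d+|\Sigma|(|\mathcal G_{\ell-1}|+1)^\Delta$.

Lemmas 4.1, 4.2 and 4.4 and Appendix B hold more generally for any $L$ and $\Delta$ and any $f\in\mathcal A_L$ of hereditary degree at most $\Delta$, with $d+|\Sigma|$ in place of $n$.

### 4.1 Jet Contexts

All tokens will lie on a curve $\gamma(t)=(t^{\nu_1},\dots,t^{\nu_d})$ on which distinct monomials of degree at most $2\Delta$ become distinct powers of $t$. Take
$$
\nu_a=\sum_{i=0}^{2\Delta}a^iB^i,\qquad B=2\Delta d^{2\Delta}+1.
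$$
The base-$B$ digits of a sum of at most $2\Delta$ exponents are the power sums of their indices, and these determine the indices. The exponents are polynomial in $d$.

A *jet context of order $r$* is a pair $(b,p)$ with $b\in\mathbb R$ and $p\in\mathbb R^r$. It defines the functional
$$
E[\varphi]=\varphi(b)+\sum_{j=1}^rp_j\,[z^j]\varphi(b+z).
$$
Padding $p$ with zeros gives the same context at any higher order. We interpret generators as functions of $t$ by setting $\chi_a(t)=t^{\nu_a}$ and replacing the sums in (1) by $E$:
$$
[s|u](t)=\frac{E\big[e^{s(\cdot,t)-s(b,t)}u\big]}{Z_s(t)},
\qquad Z_s(t)=E\big[e^{s(\cdot,t)-s(b,t)}\big].
\tag{3}
$$
The common factor $e^{s(b,t)}$ has been cancelled. A context is *regular* if, level by level, $Z_s(b)\ne0$ for all $s\in\Sigma$. The *response* $f^\circ(b,p)$ is the value of $f$ at $t=b$.

**Lemma 4.1 (Rationality).** *On contexts of order $r$, the generators in $\mathcal G$ and the functions $Z_s$ are rational in $(t,b,p)$, of degree polynomial in $n$ and $r$. Their denominators can be chosen to equal $1$ at $p=0$. The same holds if each score $s$ uses its own copy $p^s$ of $p$.*

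*Proof.* Suppose the generators in $\mathcal G_{\ell-1}$ are written over such a common denominator $Q(t)$, with all degrees at most $\mu$. Their Taylor coefficients at $b$ of order at most $r$ have denominator $Q(b)^{r+1}$ and degree $O(r\mu)$.

The function $s(b+z,t)-s(b,t)$ vanishes at $z=0$. Modulo $z^{r+1}$, its exponential is therefore the sum of the first $r+1$ terms of the exponential series. So the numerator and denominator in (3) are polynomials of degree $O(r\Delta)$ in $p$, those Taylor coefficients, and the values of $\mathcal G_{\ell-1}$ at $t$. Also $Z_s=1$ at $p=0$. Over a common denominator, $\mathcal G_\ell$ thus has degree $O(|\mathcal G|\Delta r^2\mu)$. There are only $L$ steps. ∎

### 4.2 Simulating Jet Contexts

Expand $f^\circ$ at $p=0$, giving $p_j$ weight $j$. Let $T_K(b,p)$ be the sum of the terms of weight at most $K$. By Lemma 4.1, it is a polynomial in $b,p_1,\dots,p_K$ of degree polynomial in $n$ and $K$. For $\eta\in\mathbb R^K$, define
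$$
X(z)=\big(\gamma(b+z\eta_1),\dots,\gamma(b+z\eta_K),\gamma(b)\big),
\qquad m_j(\eta)=\frac1{K+1}\sum_{i=1}^K\eta_i^j,
$$
and let $m(\eta)=(m_1(\eta),\dots,m_K(\eta))$.

**Lemma 4.2 (Nearly repeated tokens).** $\;T_K(b,m(\eta))=\sum_{j=0}^K[z^j]F_f(X(z))$.

*Proof.* By Taylor's theorem, averaging an analytic function over $b+z\eta_1,\dots,b+z\eta_K,b$ agrees modulo $z^{K+1}$ with applying $E$ for $p_j=z^jm_j(\eta)$. By induction on the level, the interpretations (1) and (3) of each generator agree modulo $z^{K+1}$, as power series in $z$ and $t-b$. Put $t=b$. A term of weight $j$ carries the factor $z^j$, and the claim follows. ∎

We will vary the context along a curve $p=\pi(b)$, where $\pi\in\mathbb Z[b]^r$. Call $\pi$ regular if $(b,\pi(b))$ is regular for all but finitely many $b$.

**Lemma 4.3 (Exact simulation).** *Given a regular $\pi$ and an integer $J$, nonadaptive value queries determine $f^\circ$ and $\partial f^\circ/\partial p_1,\dots,\partial f^\circ/\partial p_J$ at $(b,\pi(b))$ exactly, as elements of $\mathbb Q(b)$. The time is polynomial in $n$, $J$ and the bit length of $\pi$. All queried tokens lie in $[0,1]^d$.*

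*Proof.* Let $b\in[\frac14,\frac12]$ and $\eta$ be rational. The coefficients in Lemma 4.2 are rational numbers of polynomial bit length, and one sufficiently precise query determines them exactly (Appendix D). So we can evaluate $T_K(b,m(\eta))$.

Next we evaluate $T_K(b,p)$ at any $p\in\mathbb Q^K$. Let $\eta^0=(1,\dots,K)$, and solve
$$
m(\eta(\theta))=(1-\theta)\,m(\eta^0)+\theta p,\qquad\eta(0)=\eta^0,
$$
in power series. By Newton's identities, the $\eta_i(\theta)$ are the roots of a known polynomial over $\mathbb Q[\theta]$, and they are simple at $\theta=0$. We can therefore compute their truncation $\tilde\eta(\theta)$ modulo $\theta^{K+1}$. Interpolate $T_K(b,m(\tilde\eta(\theta)))$, which has degree at most $K^2$ in $\theta$. Its remainder modulo $\theta^{K+1}$ is $T_K(b,(1-\theta)m(\eta^0)+\theta p)$, because the latter has degree at most $K$. Put $\theta=1$.

Finally, let $\Theta$ be $f^\circ$ or one of the required derivatives. By Lemma 4.1, $\Theta(b,\lambda\pi(b))$ is rational in $\lambda$, of degree at most a known polynomial bound $\mu$. Its coefficients of $\lambda^0,\dots,\lambda^{2\mu}$ involve only terms of $f^\circ$ of weight at most $K=2\mu r+J$. We obtain them by interpolating the polynomial $T_K(b,\lambda\pi(b)+\varepsilon e_j)$ in $(b,\lambda,\varepsilon)$, where $e_j$ is the $j$-th unit vector. Padé approximation over $\mathbb Q(b)$ then gives the rational function, and regularity allows us to put $\lambda=1$. ∎

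### 4.3 Separating the Scores

At a regular context $(b,p)$ of order $r$, define
$$
G(z)=\sum_{j\ge1}\frac{\partial f^\circ}{\partial p_j}\,z^j,
\qquad
\sigma_s(z)=s(b+z,b)-s(b,b).
$$
The sum includes the indices $j>r$.

**Lemma 4.4 (First-variation identity).** *There are rational functions $\rho_s(z)$, regular at $0$ and of degree polynomial in $n$ and $r$, such that*
$$
\frac{\partial f^\circ}{\partial p^s_j}=[z^j]\,\rho_se^{\sigma_s}\quad(s\in\Sigma,\ j\ge1),
\qquad
G=\sum_{s\in\Sigma}\rho_se^{\sigma_s}.
\tag{4}
$$
*The derivatives are taken with all copies $p^s$ equal to $p$. For a rational target and a regular curve $\pi$, the functions $\rho_s$ and $\sigma_s$ lie in $\mathbb Q(b)(z)$.*

*Proof.* Perturb each $p^s$ in a direction $\xi^s$ of any finite order. Denote first variations by a dot, and write $\xi[\varphi]=\sum_{j\ge1}\xi_j[z^j]\varphi$. For $g=[s|u]$, put
$$
\varphi_g(z,t)=e^{s(b+z,t)-s(b,t)}\,\frac{u(b+z)-g(t)}{Z_s(t)}.
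$$
The quotient rule in (3) gives
$$
\dot g(t)=\xi^s[\varphi_g(\cdot,t)]+\Lambda_g(t).
\tag{5}
$$
Here $\Lambda_g(t)$ is a linear combination of the values $\dot h(t)$ and the derivatives $\dot h^{(i)}(b)$, $0\le i\le r$, for generators $h$ of lower level. Its coefficients depend on $t$ but not on $\xi$. Higher derivatives do not appear, because the unperturbed functional has order $r$.

Differentiate (5) up to $r$ times at $t=b$ and substitute recursively. This writes $\dot f^\circ$ as a fixed linear combination of the numbers $\xi^s[\partial_t^i\varphi_g(\cdot,b)]$, $0\le i\le r$. Each $\partial_t^i\varphi_g(z,b)$ is $e^{\sigma_s(z)}$ times a polynomial of degree at most $(r+1)\Delta$ in the values $h(b+z)$. Collecting the terms of each $s$ and applying Lemma 4.1 gives the first identity.

Summing over $s$ gives the second identity up to a constant, which we absorb into $\rho_0$. Only field operations and differentiation were used to form $\rho_s$ and $\sigma_s$, which proves the last claim. ∎

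**Lemma 4.5 (Separation).** *Let $G=\sum_h\rho_he^{\sigma_h}$ have at most $\mu$ terms. Suppose that $\rho_h,\sigma_h\in\mathbb Q(b)(z)$ are regular at $z=0$ and have degree at most $\mu$ in $z$. Suppose also that the $\rho_h$ are nonzero, and that the $\sigma_h$ are distinct and vanish at $0$. Then the set $\{\sigma_h\}$ can be computed from the first $\operatorname{poly}(\mu)$ coefficients of $G$, in time polynomial in $\mu$ and their bit length.*

The proof is in Appendix A.

### 4.4 Assembling the Scores Across Layers

The exponents form an unordered set of functions. To use them, we need to know that no score is missing and that different formal expressions give different functions. The next proposition supplies both facts for every target. It is the main technical result, and it is proved in Appendices B and C.

**Proposition 4.6 (A random curve suffices).** *There are polynomially bounded $r$ and $R$, computable from $n$, with the following property. Let $\pi_1,\dots,\pi_r$ have degree less than $R$, with independent coefficients uniform in $\{1,\dots,\Gamma\}$. With probability at least $1-\operatorname{poly}(n)/\Gamma$, the following hold along $p=\pi(b)$.*

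1. *The curve $\pi$ is regular.*
2. *$\rho_s\ne0$ for every nonzero $s\in\Sigma$.*
3. *The functions $(k(b+z)-k(b))\,\omega(b)$ are linearly independent over $\mathbb Q$. Here $k$ ranges over the token monomials and $\omega$ over all monomials in $\mathcal G$, each of degree at most $\Delta$.*

**Lemma 4.7 (Layer assignment).** *Under these three conditions, $f$ is computable in polynomial time from $\pi$, the unordered set $\{\sigma_s:s\in\Sigma\}$, and $f^\circ(b,\pi(b))$.*

*Proof.* Suppose $\mathcal G_{\ell-1}$ is known, and evaluate its members along the curve by (3). For each exponent $\sigma$ in the set, solve
$$
\sigma(z)=\sum_{k,\omega}c_{k\omega}\,\big(k(b+z)-k(b)\big)\,\omega(b)
\tag{6}
$$
for rational constants $c_{k\omega}$, using monomials in $\mathcal G_{\ell-1}$ of degree at most $\Delta$. This is a linear system.

By definition, $\sigma_s$ has such an expansion in the monomials of $\mathcal G$, with the coefficients of $s$. By condition 3 that expansion is unique. So (6) is solvable exactly when $s\in\Sigma_\ell$, and its solution is $s$. This determines $\Sigma_\ell$, and hence $\mathcal G_\ell$ by (2).

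After $L$ rounds, solve $f^\circ=\sum_\omega c_\omega\,\omega(b)$ over the monomials in $\mathcal G$ of degree at most $\Delta$. Condition 3 makes the $\omega(b)$ independent, so the solution is $f$. There are constantly many rounds, and each takes polynomial time. ∎

## 5 Recovery Guarantees and Extensions

### 5.1 Exact Recovery in Polynomial Time

**Theorem 5.1 (Exact multi-layer recovery).** *Fix $L,\kappa\ge1$. For every model $M$ of depth $L$, feed-forward degree at most $\kappa$ and bit length at most $n$, Algorithm 1 returns $\operatorname{Can}(M)$ with probability at least $1-\delta$. Its running time is polynomial in $n$ and $\log(1/\delta)$. In particular, so are the number, length and precision of its queries. The queries are nonadaptive and use tokens in $[0,1]^d$.*

*Proof.* Take $\Gamma=\lceil\operatorname{poly}(n)/\delta\rceil$, so that the conclusions of Proposition 4.6 hold with probability at least $1-\delta$. By Lemma 4.4, $G$ is a sum of at most $HL+1$ terms whose degrees are polynomially bounded. Their exponents are distinct by condition 3. Every term with $s\ne0$ is present by condition 2.

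Let $J$ be the number of coefficients that Lemma 4.5 requires. Lemma 4.3 supplies them, together with $f^\circ$. Lemma 4.5 then gives the exponents, and Lemma 4.7 gives $f$. Each step takes polynomial time. On an unsuccessful draw, the algorithm is stopped at the same time bound. ∎

> **Algorithm 1: Recovery of a multi-layer network**
>
> 1. Draw $\pi$ as in Proposition 4.6.
> 2. Query nearly constant sequences on $\gamma$, and compute $f^\circ$ and the first $J$ coefficients of $G$ along $\pi$.
> 3. Separate the exponents of $G$, and add the exponent $0$.
> 4. For $\ell=1,\dots,L$, obtain $\Sigma_\ell$ from (6) and $\mathcal G_\ell$ from (2).
> 5. Express $f^\circ$ in the monomials of $\mathcal G_L$, and return the resulting polynomial.

The output is a formula of polynomial size. Through (1), it evaluates $F_M$ on every sequence, including sequences longer than any query and tokens outside the cube.

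**Further variants.** Vector outputs are handled one coordinate at a time. The queries can be confined to any given rational box with nonempty interior, because an affine change of tokens can be absorbed into $\Phi_0$. The cost is polynomial in the bit length of the box.

### 5.2 Dependence on the Depth

Konda (2026) showed that single-head signals weaken by a cubic power per layer near constant sequences. Cancellation among many heads gives a stronger effect, uniformly over bounded inputs.

**Theorem 5.2 (Precision lower bound).** *For all $H\ge3$ and $L\ge1$, there is an attention-only model with $d=1$, $D=2$ and bit length $n=O(LH^2)$ whose function is not identically zero, but satisfies*
$$
|F_M(X)|\le2^{-(H-1)^L}
$$
*on all sequences with tokens in $[-1,1]$. Hence, for fixed $L$, a learner that uses such tokens and succeeds on every target with probability above $1/2$ needs time $\Omega(n^{L/2})$.*

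*Proof.* Put $c=H-1$ and $\psi(q)=\sum_jx_je^{qx_j}/\sum_je^{qx_j}$. The state of a token $x$ is $(x,a_\ell)$, where $a_0=x$ and
$$
a_\ell=\sum_{h=0}^c(-1)^{c-h}\binom ch\,\psi\Big(\frac{h\,a_{\ell-1}}{4c}\Big).
$$
Each summand is one head. If $a_{\ell-1}\ne0$ in $\mathcal A$, the $H$ scores are distinct, so $a_\ell\ne0$. By Theorem 3.1, the output $a_L$ is a nonzero function.

For $|\operatorname{Im}q|\le1$, the denominator of $\psi$ has real part at least $\cos(1)\sum_je^{x_j\operatorname{Re}q}$. Thus $|\psi|\le2$ on this strip, and Cauchy's estimate gives $|\psi^{(c)}|\le2\,c!$ on $\mathbb R$. Since $a_\ell$ is a finite difference of order $c$,
$$
|a_\ell|\le2\,c!\,\Big(\frac{|a_{\ell-1}|}{4c}\Big)^c\le\Big(\frac{|a_{\ell-1}|}2\Big)^c.
$$
Hence $|a_L|\le2^{-c^L}$. At precision at most $c^L$, the answer $0$ is valid both for $M$ and for the zero model. The learner must therefore request more than $c^L=\Omega(n^{L/2})$ bits. ∎

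### 5.3 Attention-Only and ReLU Networks

For attention-only targets, the formula can be turned into a network of nearly the original size. The argument follows the minimization of weighted automata (Schützenberger 1961).

**Corollary 5.3.** *If $\kappa=1$, the learner can return an equivalent attention-only model of depth $L$ and width at most $2LD+d+1$, with at most $HL$ heads per layer.*

*Proof.* Every state coordinate $g$ is now affine in the generators. It has the unique form
$$
g=(\text{an affine function of }\chi)+\sum_sA_s\,v_s(g),
\tag{7}
$$
where each $v_s(g)$ is linear in local generators. For each score $s$ occurring in $f$, let $\mathcal K_s$ and $\mathcal Q_s$ be the smallest vector spaces with $s\in\mathcal K_s\otimes\mathcal Q_s$. Let $\mathcal U$ be the smallest vector space that contains these spaces and $1,\chi_1,\dots,\chi_d,f$, and is closed under the maps $v_s$. Linear algebra computes $\mathcal U$ from $f$.

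Let $\mathcal V$ be spanned by $1$, the $\chi_a$, and the local and global parts of the target's $LD$ state coordinates. It contains $f$ and all $\mathcal K_s,\mathcal Q_s$. By induction over the layers, $v_s$ maps each spanning element to a combination of local parts of earlier states. Hence $\mathcal U\subseteq\mathcal V$, which bounds $\dim\mathcal U$.

Use a basis of $\mathcal U$ adapted to the subspaces $\mathcal U\cap\mathcal A_\ell$ as the new state. By (7), layer $\ell$ computes the basis elements of level $\ell$ from the earlier ones, with one head per score. ∎

Theorem 5.1 cannot hold for ReLU feed-forward blocks with biases. Three ReLU units with $O(P)$-bit weights produce a bump on any one of $2^P$ disjoint intervals in a coordinate of the last token. Locating the bump takes $\Omega(2^P)$ queries.

## 6 Conclusion

At every fixed depth, unmasked softmax Transformers with polynomial feed-forward maps can be learned exactly from queries in polynomial time, whatever their weights. Jet contexts restore the rationality that is lost after the first layer, and one first variation exposes every score on which the function depends.

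Two questions remain. The exponent given by our proof grows more than exponentially in $L$, while the lower bound is linear in $L$. The proof also uses the symmetry among tokens, so it does not cover causal masks or rotary positions.

# Supplementary Material

## A Sums of Exponentials of Rational Functions

**Lemma A.1 (Zero estimate).** *Let $\mathbb K$ be a field of characteristic zero, and let $\sigma_1,\dots,\sigma_m\in\mathbb K(z)$ be distinct and vanish at $0$. Then the $e^{\sigma_h}$ are linearly independent over $\mathbb K(z)$. If the $\rho_h\in\mathbb K(z)$ are regular at $0$ and not all zero, and all $\rho_h,\sigma_h$ have degree at most $\mu$, then $\sum_h\rho_he^{\sigma_h}$ vanishes at $0$ to order at most $\operatorname{poly}(m,\mu)$.*

*Proof.* Take a shortest relation $\sum_h\rho_he^{\sigma_h}=0$, divide by its first term, and differentiate. The result is shorter, so its coefficients vanish. With $\rho=\rho_2/\rho_1$, this gives $\rho'/\rho=(\sigma_1-\sigma_2)'$. The left side is a proper fraction with only simple poles, and the right side has no simple pole. Both are therefore zero, so $\sigma_1=\sigma_2$, a contradiction.

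Now discard the zero terms, and let $G$ be the sum. The Wronskian of the terms is $\prod_he^{\sigma_h}$ times a nonzero rational function of degree $\operatorname{poly}(m,\mu)$. This degree bounds its order at $0$. Adding all other columns to the first replaces that column by $G,\dots,G^{(m-1)}$. So the order of the Wronskian is at least $\operatorname{ord}G-m+1$. ∎

*Proof of Lemma 4.5.* Let $\mathbb K=\mathbb Q(b)$, and let $m$ be the unknown number of terms. Lemma A.1 lets us detect the case $m=0$. Otherwise, put $Y_h=\rho_he^{\sigma_h}$ and $a_h=Y_h'/Y_h$, and write $Y_h^{(i)}=B_{ih}Y_h$. The matrix $B=(B_{ih})_{0\le i<m}$ has rational entries of polynomial degree, and its first row consists of ones. It is invertible because the Wronskian is nonzero.

**The differential equation.** The vector $v=(G,\dots,G^{(m-1)})^\top$ equals $BY$, so its entries are independent over $\mathbb K(z)$. By Cramer's rule, there is a relation $\sum_{i\le m}c_iG^{(i)}=0$ with $c_m\ne0$ and with $c_i\in\mathbb K[z]$ of polynomially bounded degree.

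By Lemma A.1, any relation within this degree bound that holds to a sufficiently high polynomial order holds exactly. Linear algebra on the given coefficients therefore finds the relation of least order. This gives $m$ and the companion matrix $C$ with $v'=Cv$. Independence of the $Y_h$ yields
$$
CB=B'+B\operatorname{diag}(a_1,\dots,a_m).
\tag{8}
$$

**The eigenring.** Consider matrices $U$ over $\mathbb K(z)$ satisfying $U'=CU-UC$. Write $U=BSB^{-1}$. By (8), the equation becomes $S_{hg}'=(a_h-a_g)S_{hg}$. A nonzero solution with $h\ne g$ would make $Y_h/Y_g$ rational, contrary to Lemma A.1. So the solutions are exactly the matrices $BSB^{-1}$ with $S$ diagonal over $\mathbb K$.

These solutions have polynomial degree. They have no pole where $C$ is regular, since differentiation raises the order of a pole. Their denominators therefore divide a known, polynomially bounded power of $c_m$. A linear system over $\mathbb K$ now gives a basis $U_1,\dots,U_m$ of solutions.

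**The exponents.** For some $\alpha\in\{1,\dots,m^3\}$, the matrix $\sum_i\alpha^{i-1}U_i$ has distinct eigenvalues. Indeed, each difference of eigenvalues is a nonzero polynomial in $\alpha$ of degree below $m$. The eigenvalues lie in $\mathbb K$, and factorization finds them. The eigenvectors with first entry $1$ are the columns of $B$. The first row of (8) then gives
$$
a_h=\sigma_h'+\rho_h'/\rho_h.
$$
Hermite reduction writes a rational function uniquely as a derivative plus a proper fraction with squarefree denominator. It thus returns $\sigma_h'$ and, using $\sigma_h(0)=0$, also $\sigma_h$.

The procedure has constantly many stages, each consisting of polynomially many separate operations from Section 3.1. ∎

## B Canonical Identifiability

We prove a quantitative form of Theorem 3.1: jet contexts of polynomial order already distinguish all the expressions we use.

Put $I=|\mathcal G|+3$. A *test polynomial of level $\ell$* is a real polynomial $\Psi$ in the global generators of $\mathcal G_\ell$ and in copies $0,\dots,I$ of its local generators. We require degree at most $2\Delta$ in the variables of each copy. Evaluating copy $i$ at $t_i$ by (3) gives a rational function $\Psi(t_0,\dots,t_I;b,p)$.

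**Lemma B.1 (Moving a point to the base).** *If $\Psi(t_0,\dots,t_I;b,p)\not\equiv0$ on contexts of order $r$, then $\Psi(b,t_1,\dots,t_I;b,p)\not\equiv0$ on contexts of order $\operatorname{poly}(n,r)$.*

*Proof.* With $p_0=1$, define the derivation
$$
\mathcal D=\frac{\partial}{\partial b}-\sum_{j\ge1}j\,p_{j-1}\frac{\partial}{\partial p_j}.
$$
At a context of order $r$, this is a directional derivative within the contexts of order $r+1$. So if a function vanishes on all contexts of order $r+i$, its image under $\mathcal D^i$ vanishes on all contexts of order $r$.

For a fixed function $\varphi$,
$$
\frac{\partial}{\partial b}E[\varphi]=\sum_{j\ge1}j\,p_{j-1}\,[z^j]\varphi(b+z),
$$
and hence $\mathcal DE[\varphi]=0$. If $\varphi$ also depends on $(b,p)$, then $\mathcal DE[\varphi]=E[\mathcal D\varphi]$. Write (3) as $E[e^{s(\cdot,t)}u]/E[e^{s(\cdot,t)}]$. Induction on the level gives $\mathcal Dg(t)=0$ for every generator $g$. By the chain rule,
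$$
\mathcal D^i\big(\Psi|_{t_0=b}\big)=\big(\partial_{t_0}^i\Psi\big)\big|_{t_0=b}.
$$

On contexts of order $r$, Lemma 4.1 bounds the degree of $\Psi$ in $t_0$ by some $\mu=\operatorname{poly}(n,r)$, and its denominator is not identically zero at $t_0=b$. So the right side is nonzero for some $i\le\mu$. Therefore $\Psi|_{t_0=b}$ is nonzero on contexts of order $r+\mu$. ∎

**Proposition B.2.** *For each $\ell\le L$, there is a polynomially bounded $r_\ell$ such that every nonzero test polynomial $\Psi$ of level $\ell$ satisfies $\Psi(b,t_1,\dots,t_I;b,p)\not\equiv0$ on contexts of order $r_\ell$.*

*Proof.* For $\ell=0$, the choice of $\gamma$ gives the claim with $r_0=1$. Assume the claim for $\ell-1$, and put $r=r_{\ell-1}$. We show that perturbations of higher order move the values of the generators in $\mathcal G_\ell\setminus\mathcal G_0$ independently of one another.

**Choice of a point.** We choose a regular real context $(b,p)$ of order $r$, and real points $t_0,\dots,t_I$ at which no $Z_s$ vanishes, with two properties.

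(a) The functions $z\mapsto s(b+z,t)-s(b,t)$ are pairwise distinct. Here $s\in\Sigma_\ell$, with $t\in\{b,t_0,\dots,t_I\}$ when $s$ is local and $t=b$ when $s$ is global.

(b) The constant $1$ and the functions $u(b+z)$ are linearly independent. Here $u$ ranges over the token monomials in $\mathcal G_{\ell-1}$ of degree at most $\Delta$.

For (a), the difference of two such functions is
$$
\sum_k\big(k(b+z)-k(b)\big)\big(q_k(t)-q'_k(t')\big).
$$
This is a test polynomial of level $\ell-1$, with copy $0$ for $b$, copy $1$ for $b+z$, and at most two further copies for $t$ and $t'$. The coefficient of $k$ in copy $1$ is $q_k(t)-q_k'(t')$. These coefficients all vanish formally only if $s=s'$ and either $t=t'$ or $s$ is global. So the test polynomial is nonzero for distinct pairs $(s,t)$.

For (b), evaluate $1$ and the monomials $u$ at equally many separate points and take the determinant. This is a nonzero test polynomial of level $\ell-1$. There are enough copies, since each $[0|u]$ belongs to $\mathcal G$.

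By the induction hypothesis, all these rational functions are nonzero. So (a) and (b) hold at a generic point.

**Independent perturbations.** Use the functions $\varphi_g$ of Lemma 4.4, for $g\in\mathcal G_\ell\setminus\mathcal G_0$. The *sources* are the functions $\varphi_g(\cdot,t_i)$ for local $g$ and $0\le i\le I$, together with $\varphi_g(\cdot,b)$ for global $g$. Let $\mathcal N$ be the span of $1$ and the functions $\partial_t^j\varphi_g(\cdot,b)$ for local $g$ and $0\le j\le r$.

Consider a nontrivial combination of sources plus an element of $\mathcal N$, and group its terms by exponent. Take the exponent of a source that is used. By (a), the only term of $\mathcal N$ that can share it is a constant. The coefficient of this exponential is thus a nontrivial combination of the $u(b+z)$ plus a constant, and it is nonzero by (b).

All exponents and coefficients have polynomial degree. Lemma A.1 therefore gives a polynomially bounded $r'\ge r$ such that every such sum vanishes to order at most $r'$. Since $1\in\mathcal N$, its coefficients of $z^1,\dots,z^{r'}$ cannot all be zero. In other words, the coefficient vectors of the sources in $\mathbb R^{r'}$ are independent modulo those of $\mathcal N$. Hence we can choose $\xi\in\mathbb R^{r'}$ that annihilates $\mathcal N$ and takes any prescribed values on the sources.

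**Surjectivity.** Perturb $p$ by such a $\xi$, the same for all scores. By (5) and induction on the level, the derivatives $\dot g^{(j)}(b)$, $0\le j\le r$, are linear functions of the prescribed values of level at most that of $g$. Here we use that $\xi$ annihilates $\mathcal N$.

Applying (5) once more, each $\dot g(t_i)$ for local $g$, and each $\dot g$ for global $g$, is its own prescribed value plus a linear function of those of lower level. This system is triangular with ones on the diagonal, so the variations can be chosen arbitrarily.

Consider the map that sends $(t_0,\dots,t_I,b,p)$, with $p$ of order $r'$, to $t_0,\dots,t_I$ and all these generator values. Its differential is surjective at the chosen point, so its image contains an open set.

**Conclusion.** In a nonzero test polynomial $\Psi$ of level $\ell$, substitute $\gamma(t_i)$ for copy $i$ of $\chi$. By the choice of $\gamma$, the result is a nonzero polynomial in the $t_i$ and the remaining generator values. It cannot vanish on an open set. So $\Psi(t_0,\dots,t_I;b,p)\not\equiv0$ on contexts of order $r'$, and Lemma B.1 gives $r_\ell$.

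Each step increases the order polynomially, and there are $L$ steps. ∎

*Proof of Theorem 3.1.* Given $f\ne0$, choose $L$ and $\Delta$ to bound its level and hereditary degree. Then $f$ is a test polynomial in copy $0$, so $f^\circ\not\equiv0$ by Proposition B.2. Hence $T_K(b,\cdot)\neq0$ for some $K\ge1$ and some real $b$.

Up to nonzero row factors, the Jacobian of $m$ at $(1,\dots,K)$ is a Vandermonde matrix. So the image of $m$ contains an open set, and $T_K(b,m(\eta))\neq0$ for some $\eta$. By Lemma 4.2, $F_f(X(z))$ is not identically zero. For the second statement, take $f=\operatorname{Can}(M)-\operatorname{Can}(M')$. ∎

## C Every Score Is Visible

We return to $f=\operatorname{Can}(M)$ and put $r=r_L$. A score may influence the output along many paths. We must show that their first-order contributions do not cancel. This is where the unused coordinate $\chi_d$ is needed.

**Lemma C.1.** *If $s$ occurs in $f$, then for some $j\le r$ the derivative $\partial f^\circ/\partial p_j^s$, taken with all copies of $p$ equal, is not identically zero on contexts of order $r$.*

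*Proof.* For real $\theta$, define a *tilted* interpretation of $\mathcal A$. In every generator $[s|u]$ with this particular score, multiply the weight of each attended token by $e^{\theta\chi_d}$. Leave the other rules unchanged.

**The derivative of the tilt.** Write $\operatorname{Cov}_{s'}(g,h)=A_{s'}(gh)-A_{s'}g\cdot A_{s'}h$. Define a derivation $\nabla$ on $\mathcal A$ by $\nabla\chi_a=0$ and, for $s'=\sum_kk\otimes q_k$,
$$
\nabla[s'|u]=A_{s'}\nabla u+\sum_k\Big(q_k\operatorname{Cov}_{s'}(\nabla k,u)+(\nabla q_k)\operatorname{Cov}_{s'}(k,u)\Big)+\mathbf 1_{s'=s}\operatorname{Cov}_s(\chi_d,u).
$$
This is the quotient rule for a softmax average. By induction, the $\theta$-derivative of the tilted value of $f$ is the tilted value of $\nabla f$. This holds on sequences for all $\theta$, and on regular jet contexts for $\theta$ near $0$.

The formula introduces no new scores, and it raises degrees by at most $3\Delta_0$ per level. By induction, if $g\in\mathcal G_\ell$ occurs in $f$, then $\nabla g$ is a polynomial in $\mathcal G_\ell$ of degree at most $3\ell\Delta_0$. Hence $\nabla f$ is a polynomial in $\mathcal G$ of degree at most $\Delta$.

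**The derivative is nonzero.** On generators in which $\chi_d$ does not occur, define a substitution $\iota$ recursively by $\iota\chi_a=\chi_a$ and
$$
\iota[s'|u]=\Big[\ \sum_k\iota k\otimes\iota q_k+\mathbf 1_{s'=s}\,\chi_d\otimes1\ \Big|\ \iota u\ \Big].
$$
By induction on the level, $\iota$ preserves locality and is injective on generators. Indeed, $\chi_d$ is never of the form $\iota k$, so the added term can be recognized and removed.

Thus $\iota$ only renames variables, and causes no cancellation. Since $s$ occurs in $f$, the generator $\chi_d$ occurs in $\iota f$. In particular $\iota f\ne f$.

The ordinary interpretation of $\iota f$ is the tilted interpretation of $f$ at $\theta=1$. If $\nabla f$ were zero, the tilted value would not depend on $\theta$, and so $F_{\iota f}=F_f$. This contradicts Theorem 3.1. Hence $\nabla f\ne0$, and Proposition B.2 shows that $(\nabla f)^\circ\not\equiv0$ on contexts of order $r$.

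**The tilt is a change of $p^s$.** On a jet context, the tilt replaces the functional used by $s$ with
$$
\varphi\longmapsto E[e^{\theta\chi_d}\varphi]\,/\,E[e^{\theta\chi_d}].
$$
This is again a jet context of order $r$ at $b$. By the chain rule, $(\nabla f)^\circ$ is a linear combination of $\partial f^\circ/\partial p_1^s,\dots,\partial f^\circ/\partial p_r^s$. So one of these is nonzero. ∎

*Proof of Proposition 4.6.* Let $R$ be a known polynomial upper bound on the number of functions in condition 3. We attach nonzero rational functions of polynomial degree to the three conditions.

For condition 1, take the functions $Z_s(b)$, which equal $1$ at $p=0$. For condition 2, take one derivative from Lemma C.1 for each nonzero $s\in\Sigma$. By (4), its nonvanishing implies $\rho_s\ne0$.

For condition 3, a nontrivial combination of the listed functions is a nonzero test polynomial in copies $0$ and $1$. By Proposition B.2, they are independent as functions of $(z,b,p)$. Take the determinant of their values at equally many independent points $(z_i,b_i,p^{(i)})$. If it remains nonzero after putting $p^{(i)}=\pi(b_i)$, then condition 3 holds.

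Now substitute $p=\pi(b)$ and $p^{(i)}=\pi(b_i)$, treating the coefficients of $\pi$ as indeterminates. A curve of degree below $R$ can take arbitrary values at $R$ distinct points. So all numerators and denominators remain nonzero.

Expand their product in the variables $b,b_i,z_i$, and select a nonzero coefficient. It is a polynomial of degree $\operatorname{poly}(n)$ in the coefficients of $\pi$. A nonzero polynomial of degree $\mu$ vanishes at a uniform point with coordinates in $\{1,\dots,\Gamma\}$ with probability at most $\mu/\Gamma$ (Schwartz 1980). Outside this event, all three conditions hold. ∎

## D Exact Coefficients from Approximate Outputs

**Lemma D.1.** *Let $b\in[\frac14,\frac12]$ and $\eta\in\mathbb R^K$ be rational. One query with tokens in $[0,1]^d$ determines $c_j=[z^j]F_M(X(z))$ exactly for all $j\le K$. The time and precision are polynomial in $n$, $K$ and the bit length of $(b,\eta)$.*

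*Proof.* We first obtain a computable, polynomially bounded $\beta$ with two properties:

- All states and the output are holomorphic and bounded by $2^\beta$ on $|z|\le2^{-\beta}$.
- Their Taylor coefficients through order $K$ are rational, with numerators and denominators at most $2^\beta$ in absolute value.

Such a bound holds for the embedded tokens, which are polynomials in $z$. Suppose it holds for the input of a layer. At $z=0$, all $N=K+1$ positions have the same state. In each softmax, subtract the score of the querying token from all scores. The differences vanish at $0$ and are bounded by $2^{\operatorname{poly}}$. By the Schwarz lemma, they have modulus at most $1/2$ on a disc of radius $2^{-\operatorname{poly}}$. On that disc each softmax denominator has real part at least $Ne^{-1/2}\cos(1/2)>N/2$. This gives the first property for the next layer.

Modulo $z^{K+1}$, each exponential and each reciprocal denominator is a polynomial of degree at most $K$ in a series without constant term. Its coefficients involve only factorials and powers of $N$. Bit lengths therefore grow polynomially, which gives the second property. There are only $L$ layers, so $\beta$ is polynomially bounded.

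Enlarge $\beta$ so that $|\eta_i|\le2^\beta$ for all $i$, and put $z_0=2^{-\beta(K+4)-3}$. The tokens of $X(z_0)$ then lie in $[0,1]^d$. Query this sequence with error at most $z_0^{K+1}$, and call the answer $\widetilde F$. Cauchy's estimate gives $|c_i|\le2^{\beta(i+1)}$ for all $i$. Hence, for $j\le K$,
$$
\Big|\,z_0^{-j}\Big(\widetilde F-\sum_{i<j}c_iz_0^i\Big)-c_j\Big|\le3\cdot2^{\beta(K+2)}z_0<2^{-2\beta-1}.
$$
Distinct fractions with denominators at most $2^\beta$ differ by at least $2^{-2\beta}$. Continued fractions therefore recover $c_0,\dots,c_K$ in turn. ∎
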